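# ON THE ASYMPTOTIC COMPLETENESS OF SUPERHARMONIC PRIORS IN MINIMAX ESTIMATION

Claude

*Autonomous unpublished manuscript*

The mean of a $k$-variate normal distribution with identity covariance, $k\ge3$, is estimated under quadratic loss, so that the minimax risk is $k$. Stein showed that a superharmonic prior gives a minimax estimator. We prove an approximate converse: for every minimax estimator there is a superharmonic prior whose Bayes estimator has risk larger by at most $3\sqrt k\log k$ at every point of $\mathbb R^k$. One such prior matches any $N$ minimax estimators at once, at the further cost $\sqrt{k/\pi}\,\log N$. For $k\ge5$ the same holds with a proper prior whose marginal has a superharmonic square root. These bounds are informative only in high dimension. Examples show that, for large $k$, a loss of order $\sqrt k$ cannot be avoided under Stein's differential inequality, and that the term $\sqrt{k/\pi}\,\log N$ is asymptotically exact when $\log k\ll\log N\ll\sqrt k$.

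*AMS subject classifications.* Primary 62C20, 62C07; secondary 62C10, 62C15.

*Key words and phrases.* Complete class, minimaxity, multiple shrinkage, multivariate normal mean, oracle inequality, proper Bayes, superharmonic functions.

## 1. Introduction

Most known minimax estimators of a normal mean come from a chain of sufficient conditions due to Stein [17]. A superharmonic prior has a superharmonic marginal density $m$. If $m$ is superharmonic, so is $\sqrt m$. If $\sqrt m$ is superharmonic, the Bayes estimator $x+\gamma(x)$ satisfies $2\operatorname{div}\gamma+\|\gamma\|^2\le0$. This last inequality implies minimaxity.

Fourdrinier, Strawderman and Wells [7] showed that the step from $m$ to $\sqrt m$ matters. No proper prior has a superharmonic marginal, whereas the condition on $\sqrt m$ admits the proper priors of Strawderman [18] and certain Student-$t$ priors. They set themselves the inverse problem of constructing Bayes minimax estimators, and returned to it for spherical priors in [8]. Bhagwat, Strawderman and George [2] recently used the same condition to obtain proper Bayes minimax estimators with finitely many shrinkage targets.

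These constructions do not tell us how much of the minimax class they reach. A minimax estimator need not be Bayes, smooth or symmetric, and its unbiased estimate of risk may exceed $k$. Arguments based on the unbiased estimate of risk are known to miss some improvements (Moore and Brook [14]). One may therefore ask whether some minimax estimator achieves large gains that no superharmonic prior can reproduce.

A second question is how to choose among minimax estimators, since each gains in its own part of the parameter space (Berger [1]). A fixed average of minimax estimators is minimax, but convexity guarantees it only the average gain. George [9, 10] combined estimators adaptively and retained minimaxity, provided that they come from superharmonic marginals. Exponential weighting gives oracle inequalities with remainder of order $\log N$ for $N$ projection or affine estimators [13, 5], but such inequalities do not keep the risk below $k$. To our knowledge, no earlier result combines arbitrary minimax estimators into a minimax estimator that nearly attains the smallest of their risks everywhere.

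The purpose of this paper is to answer both questions in high dimension, for identity covariance and quadratic loss. Given any minimax estimators $\delta_1,\delta_2,\dots$ and positive weights $q_j$ with sum at most one, we find a superharmonic prior $p$ such that
$$R(\theta,\delta_p)\le\inf_j\Big\{R(\theta,\delta_j)+\sqrt{k/\pi}\,\log(1/q_j)\Big\}+3\sqrt k\log k\qquad\forall\theta\in\mathbb R^k .$$
The prior is a mixture of translates of Stein's harmonic prior $\|\theta\|^{2-k}$. Thus, up to $o(k)$, the narrowest class in Stein's chain already matches every minimax risk function, and finitely many minimax estimators, fixed in number, are never in conflict.

Section 2 fixes the notation and gives a bound on the gains of an arbitrary minimax estimator. Section 3 proves the inequality above and its proper Bayes version for $k\ge5$. The examples of Section 4 give lower bounds for both remainder terms when $k$ is large. Section 5 describes what remains open.

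## 2. Marginals and risk savings

**2.1. The model.** Let $X\sim\mathcal N_k(\theta,I_k)$ with $k\ge3$, and let $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. For a measurable estimator $\delta(x)=x+\gamma(x)$ with finite risk, define the *savings*
$$S(\theta,\delta)=k-R(\theta,\delta)=E_\theta\big[2\gamma(X)\cdot(\theta-X)-\|\gamma(X)\|^2\big].$$
The estimator is minimax if and only if $S\ge0$ everywhere. In that case $E_\theta\|\gamma\|^2\le4k$ for all $\theta$, and the risk is continuous in $\theta$. If $\delta$ is minimax and $\|\delta'-\delta\|\le\eta$ everywhere, then
$$|R(\theta,\delta')-R(\theta,\delta)|\le2\eta\sqrt k+\eta^2.\tag{1}$$

Let $\varphi_t$ be the $\mathcal N_k(0,tI_k)$ density and $\varphi=\varphi_1$. We also write $\varphi(r)$ for its value at radius $r$. A prior $\nu$, with total mass $|\nu|\le\infty$, has marginal $m_\nu=\varphi*\nu$ and (generalized) Bayes estimator $\delta_\nu(x)=x+\nabla\log m_\nu(x)$. Put $I(m)=\int\|\nabla m\|^2/m$. If $\nu$ is finite and $\sup_\theta E_\theta\|\gamma\|^2<\infty$, then, as in Brown [4], Fubini's theorem gives
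$$\int S(\theta,\delta)\,d\nu=\int\big(2\gamma\cdot\nabla m_\nu-\|\gamma\|^2m_\nu\big)\,dx\le I(m_\nu)\le k|\nu|.\tag{2}$$
If $\nu$, finite or not, has density $u^2$ with $u$ bounded and Lipschitz, Schwarz's inequality gives
$$\frac{\|\nabla m_\nu\|^2}{m_\nu}\le4\,\varphi*\|\nabla u\|^2,\qquad I(m_\nu)\le4\int\|\nabla u\|^2.\tag{3}$$

For locally square integrable $\gamma$, let $W_\gamma=-2\operatorname{div}\gamma-\|\gamma\|^2$ in the sense of distributions. When the integrals of $\|\gamma\|^2$ over unit balls are bounded, Stein's identity reads
$$S(\cdot,\delta)=\varphi*W_\gamma.\tag{4}$$
We say that $\delta$ satisfies *Stein's inequality* if $W_\gamma\ge0$. For a Bayes estimator, $W_\gamma=-4\Delta\sqrt m/\sqrt m$.

Finally, let $d_k$ be the density of $\chi^2_k$. Differentiation in $t$ shows that
$$E[\chi_k^2;\chi_k^2\le t]=kP(\chi^2_k\le t)-2t\,d_k(t).\tag{5}$$
Hence $\beta_k:=E(k-\chi_k^2)_+=2k\,d_k(k)$. By Stirling's formula, $\beta_k\le\sqrt{k/\pi}$ and $\beta_k\sim\sqrt{k/\pi}$.

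**2.2. Superharmonic priors.** If $p\not\equiv\infty$ is positive and superharmonic, then $h_t=\varphi_t*p$ is finite, smooth and superharmonic for $t>0$. It is also nonincreasing in $t$ and at most $p$ (see [6]). The basic examples are
$$G_t=\frac12\int_t^\infty\varphi_v\,dv,\qquad t\ge0.$$
The function $G_0$ is a multiple of the harmonic prior. For $t>0$ we have $G_t=\varphi_t*G_0$ and $-\Delta G_t=\varphi_t$, while $G_t=O(\|x\|^{2-k})$ and $\nabla G_t=O(\|x\|^{1-k})$ at infinity. The Bayes estimator for a prior $G_0*\sigma$ is a posterior average of harmonic-prior estimators centered at the points of the support of $\sigma$. It is thus a multiple shrinkage estimator in the sense of [10], with possibly infinitely many targets.

**LEMMA 1.** *Let $p\not\equiv\infty$ be positive and superharmonic.*

(i) *For $t>0$, $\|\nabla\log h_t\|^2\le k/t$.*

(ii) *Let $k\ge256$ and fix $x$. Let $E$ denote posterior expectation under $p$, and put $U=\theta-x$ and $Q=\|U\|^2/k$. Let $T=T(U)>0$ satisfy $|\log T|\le k^{-3/2}(1+Q)/2$, and put $\tilde EY=E(TY)/ET$. Then*
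$$\|\tilde EU-EU\|\le7/k,\qquad\tilde E\|U\|^2\le k+1.$$

PROOF. For the posterior at sampling variance $t$ and for $0\le b<1$,
$$E\exp\Big(\frac{b\|U\|^2}{2t}\Big)=(1-b)^{-k/2}\,\frac{h_{t/(1-b)}(x)}{h_t(x)}\le(1-b)^{-k/2}.$$
Applying Jensen's inequality and letting $b\to0$ gives $E\|U\|^2\le kt$. Since $\nabla\log h_t=EU/t$, (i) follows.

For (ii), take $t=1$ and $b=2/k$ to get $Ee^Q\le3$. Put $a=k^{-3/2}$. Then
$$E\big[(1+Q)|T-1|\big]\le\frac a2E\big[(1+Q)^2e^{a(1+Q)/2}\big]\le aEe^Q\le3a.$$
If $\|Y\|\le1+Q$ and $\|EY\|\le1$, it follows that
$$\|\tilde EY-EY\|=\frac{\|E[(Y-EY)(T-1)]\|}{ET}\le\frac{6a}{1-3a}\le7a.$$
Apply this to $Y=U/\sqrt k$ and to $Y=Q$. $\square$

**2.3. A bound for all minimax estimators.** The savings of a minimax estimator are nonnegative, so their integral against a prior can only grow when a second prior is added. This device comes from the restricted Bayes problem of Hodges and Lehmann [12], and its Fisher information form from Bickel [3]. The next lemma shows that the Bayes estimator of the second prior alone is nearly as good as any minimax estimator. The ratio of the two marginals enters only through its logarithm, with a coefficient of order $\sqrt k$.

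**LEMMA 2.** *Let $\nu$ be a finite measure with finite support and marginal $m$. Let $\mu$ have density $u^2$ and marginal $f$, where $u$ is positive, bounded and Lipschitz, and*
$$\int\|\nabla u\|^2<\infty,\qquad\int\frac{u^2}{1+\|\theta\|^2}<\infty.$$
*Assume that $\nabla\log f$ is bounded, $\Delta f\le f$ and $m\le Kf$. Then, for every minimax $\delta$ and every $\lambda>0$,*
$$\int\big[S(\theta,\delta)-S(\theta,\delta_\mu)\big]\,d\nu\le\lambda I(f)+\big\{\beta_k\log(1+K/\lambda)+1\big\}|\nu|.$$

PROOF. We may assume $\nu\ne0$. Let $u_n(\theta)=u(\theta)\zeta(\theta/n)$, where $0\le\zeta\le1$ is smooth, compactly supported and equal to one on the unit ball. The assumptions give $\nabla u_n\to\nabla u$ in $L^2$. Let $f_n=\varphi*u_n^2$. Since $S\ge0$, (2) yields
$$\int S(\theta,\delta)\,d\nu\le I(m+\lambda f_n).$$
The integrands defining $I(m+\lambda f_n)$ converge pointwise. By (3) they are bounded by $\|\nabla m\|^2/m+4\lambda\varphi*\|\nabla u_n\|^2$, which converges in $L^1$. Hence
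$$\int S(\theta,\delta)\,d\nu\le I(M),\qquad M=m+\lambda f.\tag{6}$$

Put $g=\nabla\log f$ and $\rho=m/f$. Integrate the identity
$$\|\nabla M\|^2/M=2g\cdot\nabla M-\|g\|^2M+M\|\nabla\log M-g\|^2$$
and use (2) for $\delta_\mu$ and $\nu$. This gives
$$I(M)=\int S(\theta,\delta_\mu)\,d\nu+\lambda I(f)+\int\frac{f\|\nabla\rho\|^2}{\rho+\lambda}.\tag{7}$$

To bound the last term, let $A_1=\log(1+\rho/\lambda)$ and $A_2=\rho-\lambda A_1$. Then $0\le A_1\le\log(1+K/\lambda)$, $0\le A_2\le\rho$ and $\nabla A_2=\rho\nabla A_1$. As $f\nabla\rho=\nabla m-\rho\nabla f$,
$$\frac{f\|\nabla\rho\|^2}{\rho+\lambda}=\operatorname{div}(A_1\nabla m-A_2\nabla f)-A_1\Delta m+A_2\Delta f.$$
The vector field is bounded by a multiple of $\|\nabla m\|+m$, so its flux through large spheres tends to zero. Moreover $A_2\Delta f\le m$. Since $-\Delta\varphi(z)=(k-\|z\|^2)\varphi(z)$, we also have $\int(-\Delta m)_+\le\beta_k|\nu|$. The last term of (7) is therefore at most $\{\beta_k\log(1+K/\lambda)+1\}|\nu|$. With (6), this proves the lemma. $\square$

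## 3. The construction

Theorem 1 is the main result of the paper.

**THEOREM 1.** *Let $k\ge3$. Let $(\delta_j)$ be a finite or countable family of minimax estimators, and let $q_j>0$ with $\sum q_j\le1$.*

(a) *There is a superharmonic prior of the form $p(\theta)=\int\|\theta-\xi\|^{2-k}\,d\sigma(\xi)$ whose Bayes estimator $\delta=\delta_p$ is minimax and satisfies*
$$R(\theta,\delta)\le R(\theta,\delta_j)+\sqrt{k/\pi}\,\log(1/q_j)+3\sqrt k\log k\qquad\forall\theta\in\mathbb R^k,\ \forall j.\tag{8}$$

(b) *If $k\ge5$, there is a proper prior $\nu$ with $\Delta\sqrt{m_\nu}\le0$ whose Bayes estimator $\delta=\delta_\nu$ is admissible, minimax and satisfies (8).*

The proof first shows that a multiple shrinkage estimator cannot be beaten by much at all of its own targets simultaneously. A fixed point argument then adjusts the weights of the targets until it is not beaten by much anywhere.

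For $k\ge256$ put
$$\tau=1/k,\qquad\varepsilon=k^{-3},\qquad\omega(\xi)=(1+\|\xi\|)^{-1},\qquad e_j=\beta_k\log(7k^4/q_j)+6.$$
Let $\iota_0$ be the unit mass at the origin. To a nonzero finite measure $\sigma$ with finite support we associate
$$\sigma^*=\sigma+\Big(\int\omega\,d\sigma\Big)\iota_0,\qquad p_\sigma=G_\tau*\sigma^*.$$
The extra atom will prevent the prior from degenerating when we pass to a limit.

**LEMMA 3.** *Let $k\ge256$, and let $\delta_j$ and $q_j$ be as in Theorem 1. Let $\sigma_1,\dots,\sigma_n$ be finite measures with finite support and nonzero sum $\sigma$, and put $p=p_\sigma$. Then*
$$\sum_{j=1}^n\int\big[R(\theta,\delta_p)-R(\theta,\delta_j)-e_j\big]\,p(\theta)^\varepsilon\,d\sigma_j(\theta)\le0.$$

PROOF. Let $w=p^\varepsilon$, which is superharmonic. We apply Lemma 2 with $d\nu_j=w\,d\sigma_j$ and with $\mu$ of density $u^2=wp$. Write $m_j$ and $f$ for their marginals. Lemma 1(i), with $t=\tau$, gives
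$$\|\nabla\log p\|\le k,\qquad\|\nabla\log w\|\le k^{-2}.\tag{9}$$
Thus $u$ is bounded and Lipschitz. Since $u^2=O(\|\theta\|^{(2-k)(1+\varepsilon)})$, the function $u^2/(1+\|\theta\|^2)$ is integrable.

We first bound $I(f)$. An integration by parts, whose boundary term vanishes because $w\to0$ at infinity, gives
$$4\int\|\nabla u\|^2=\frac{(1+\varepsilon)^2}{\varepsilon}\int\nabla w\cdot\nabla p=\frac{(1+\varepsilon)^2}{\varepsilon}\int w\,(\varphi_\tau*\sigma^*)\le\frac{(1+\varepsilon)^2}{\varepsilon}\int w\,d\sigma^*.$$
The last step uses $\varphi_\tau*w\le w$. By (9), $p\ge e^{-k}p(0)$ on the unit ball. The minimum principle then gives $p(\xi)\ge e^{-k}p(0)\|\xi\|^{2-k}$ outside it. Hence $w(0)\omega(\xi)\le2w(\xi)$ for all $\xi$, and $\int w\,d\sigma^*\le3\int w\,d\sigma$. By (3),
$$I(f)\le\frac4\varepsilon\sum_j|\nu_j|.\tag{10}$$

Next, the posterior under $\mu$ is the posterior under $p$ reweighted by $T=w(x+U)/w(x)$. By (9), $|\log T|\le k^{-3/2}\sqrt Q$, so Lemma 1(ii) applies. It gives $\|\delta_\mu-\delta_p\|\le7/k$, so that $\nabla\log f$ is bounded, and
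$$\Delta f/f=\tilde E\|U\|^2-k\le1.$$
Since $\delta_p$ is minimax, (1) gives
$$S(\theta,\delta_\mu)\le S(\theta,\delta_p)+1.\tag{11}$$

We now compare the marginals. By (9), $w(\xi+z)\ge c\,w(\xi)e^{-\|z\|^2/2}$, where $c=\exp(-k^{-4}/2)$. Since $p\ge G_\tau*\sigma_j$,
$$f(x)\ge c\int\varphi(x-\xi)\Big[\int e^{z\cdot(x-\xi)}e^{-\|z\|^2}G_\tau(z)\,dz\Big]d\nu_j(\xi).$$
By symmetry in $z$, the bracket is at least
$$\int e^{-\|z\|^2}G_\tau(z)\,dz=\frac12\int_\tau^\infty(1+2v)^{-k/2}\,dv=\frac{(1+2/k)^{1-k/2}}{2(k-2)}\ge\frac1{2ek}.$$
Therefore $m_j\le6kf$.

Lemma 2 with $\lambda=\varepsilon q_j$ and $K=6k$, together with (11), now yields
$$\int\big[R(\theta,\delta_p)-R(\theta,\delta_j)\big]\,d\nu_j\le\varepsilon q_jI(f)+\big\{\beta_k\log(7k^4/q_j)+2\big\}|\nu_j|.$$
Sum over $j$ and use (10). $\square$

PROOF OF THEOREM 1. If $3\le k<256$, then $3\sqrt k\log k\ge k$ and every minimax estimator satisfies (8). We may then use the harmonic prior in (a) and a proper Strawderman-type prior from [7, Section 4.1] in (b). Assume from now on that $k\ge256$. In this range
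$$e_j+2\le\sqrt{k/\pi}\,\log(1/q_j)+3\sqrt k\log k.\tag{12}$$

*A finite set of parameter values.* Fix a finite set $F\subset\mathbb R^k$ and indices $1,\dots,n$. A probability vector $s=(s_i)$, indexed by the pairs $i=(\xi,j)\in F\times\{1,\dots,n\}$, defines measures $\sigma_j$ with mass $s_{(\xi,j)}$ at $\xi$. Let $\sigma=\sum\sigma_j$ and
$$\Phi_{(\xi,j)}(s)=p_\sigma(\xi)^\varepsilon\big[R(\xi,\delta_{p_\sigma})-R(\xi,\delta_j)-e_j\big].$$
These functions are continuous in $s$, by dominated convergence and the bound $\|\delta_{p_\sigma}(x)-x\|\le\sqrt k$. Lemma 3 states that $\sum_is_i\Phi_i(s)\le0$ for every $s$.

Following Nash [15], consider the continuous map of the simplex into itself given by
$$s_i\longmapsto\frac{s_i+\Phi_i(s)_+}{1+\sum_l\Phi_l(s)_+}.$$
It has a fixed point by Brouwer's theorem, and there $s_i\sum_l(\Phi_l)_+=(\Phi_i)_+$ for all $i$. If $\sum_l(\Phi_l)_+$ were positive, then $\Phi_i$ would be positive whenever $s_i>0$, contradicting Lemma 3. Hence all the $\Phi_i$ are nonpositive, that is,
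$$R(\xi,\delta_{p_\sigma})\le R(\xi,\delta_j)+e_j\qquad\forall\xi\in F,\ j\le n.\tag{13}$$

*Passage to the limit.* Let the sets $F_n$ increase to a dense subset of $\mathbb R^k$, and let the index sets increase to the whole family. Let $\sigma^{(n)}$ be the corresponding solutions of (13). Multiplying $\sigma^{(n)}$ by a constant does not change the estimator, so we may assume that $\int\omega\,d\sigma^{(n)}=1$. Along a subsequence, the probability measures $\omega\,d\sigma^{(n)}$ converge vaguely to a measure $\omega\,d\sigma^{(\infty)}$ of mass at most one. Put
$$\bar\sigma=\sigma^{(\infty)}+\iota_0,\qquad p=G_\tau*\bar\sigma=G_0*(\varphi_\tau*\bar\sigma).$$
This is a finite, positive, superharmonic function of the form stated in (a).

For fixed $x$, the functions $G_{1+\tau}(x-\xi)/\omega(\xi)$ and $\nabla G_{1+\tau}(x-\xi)/\omega(\xi)$ are continuous in $\xi$ and vanish at infinity. Hence the marginals and their gradients converge pointwise, and so do the Bayes estimators. The risks converge by Lemma 1(i) and dominated convergence. Thus
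$$R(\theta,\delta_p)\le R(\theta,\delta_j)+e_j\tag{14}$$
for every $j$ on a dense set of $\theta$, and by continuity for all $\theta$. With (12), this proves (a).

*A proper prior.* Let $b=k^{-5/2}$, $t=1/(1-b)$ and
$$M=G_{k^3}\cdot(\varphi_t*p).$$
The function $\sqrt M$ is the geometric mean of two positive superharmonic functions, so it is superharmonic. To see that $M$ is a marginal, use
$$\varphi_v(x)\,\varphi_t(x-\theta)=\varphi_{v+t}(\theta)\,\varphi_{vt/(v+t)}\Big(x-\frac{v\theta}{v+t}\Big).$$
For $v\ge k^3$ we have $1/v+1/t\le1$, so the variance $vt/(v+t)$ is at least one. Integrating against $\frac12p(\theta)\,d\theta\,dv$ shows that $M=m_\nu$, where $\nu$ is a mixture of normal distributions. Its mass is
$$|\nu|=\int M=\int(G_{k^3}*G_{t+\tau})\,d\bar\sigma.$$
This is finite because $G_{k^3}*G_{t+\tau}$ is bounded and $O(\|\xi\|^{4-k})$, while $\int\omega\,d\bar\sigma\le2$. After normalization, $\nu$ is a proper prior.

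Finally, apply Lemma 1(ii) with $T=\exp(b\|U\|^2/2)$. Since $\nabla\log(\varphi_t*p)=(1-b)\tilde EU$ and $\|\nabla\log G_{k^3}\|\le1/k$, we get
$$\|\delta_\nu-\delta_p\|\le\frac7k+b\sqrt k+\frac1k\le\frac9k.$$
By (1), the risks differ by at most $2$, and (8) follows from (14) and (12). The estimator $\delta_\nu$ is minimax by (4). It is admissible because it is the unique Bayes estimator for a proper prior with finite Bayes risk. $\square$

The case of a single estimator is the converse announced in the Introduction.

**COROLLARY 1.** *For $k\ge3$ and every minimax estimator $\delta$, there is a superharmonic prior $p$ with $R(\theta,\delta_p)\le R(\theta,\delta)+3\sqrt k\log k$ for all $\theta\in\mathbb R^k$.*

COMMENT 1. Superharmonic priors have properties that go beyond minimaxity in one problem. They are minimax at every sampling variance, they can be mixed freely [10], and they give minimax predictive densities under Kullback–Leibler loss [11]. By Corollary 1, restricting attention to them costs at most the fraction $3k^{-1/2}\log k$ of the minimax risk.

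COMMENT 2. Fix any countable list of methods, each of which gives a minimax estimator in every large dimension. The list may include Stein's truncated estimators [17], shrinkage toward subspaces, and the Student-$t$ rules of [7]. Taking $q_j=1/\{j(j+1)\}$ in Theorem 1(b) gives one sequence of proper Bayes minimax estimators $\delta^{(k)}$ such that, for every $j$,
$$\limsup_{k\to\infty}\ \sup_\theta\ \frac{R(\theta,\delta^{(k)})-R(\theta,\delta_j^{(k)})}{k}\le0.$$

## 4. Examples

We now give lower bounds for the remainder in (8). The examples use many distant targets, placed so that the potential created at each target by all the others is of order one. This is the critical scaling of the "crushed ice" problem of potential theory; see Rauch and Taylor [16]. Throughout, $k$ is large and $P_k=P(\chi_k^2\le k)$.

**4.1. A sparse grid of targets.** Let $r^2=k-4/3$ and $\psi(z)=(r/\|z\|)^{k-2}$. Let the $\xi_i$ be the points of the grid $\ell_n\{1,\dots,n\}^k$. Choose the spacing $\ell_n$ so that the matrix with off-diagonal entries $\psi(\xi_i-\xi_{i'})$ and zero diagonal has Perron root one. Each row sum is at least $(n^k-1)\{r/(\sqrt k\,n\ell_n)\}^{k-2}$. The smallest row sum is at most the Perron root, so $\ell_n\to\infty$ as $n\to\infty$.

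Let $(c_i)$ be the positive Perron vector, with $\sum c_i^2=1$, and put
$$u(x)=\sum_ic_i\,\psi(x-\xi_i).$$
This function is harmonic off the grid. At $\xi_i$ the terms with $i'\ne i$ add up to $c_i$, and near $\xi_i$ their logarithmic gradients are $O(1/\ell_n)$. Therefore
$$u(\xi_i+z)=c_i\{1+\psi(z)+\eta_i(z)\},\qquad|\eta_i|+\|\nabla\eta_i\|\to0\quad(n\to\infty),\tag{15}$$
for fixed $k$, uniformly in $i$ and for $z$ in bounded sets.

Let $\Omega$ be the complement of the balls $\|x-\xi_i\|\le r$, and let $a_r$ be the area of a sphere of radius $r$. Then $\varphi(r)a_r=2r\,d_k(r^2)$. Since $\psi=1$ at radius $r$, Green's formula and (15) give
$$\lim_{n\to\infty}\varphi(r)\int_\Omega\|\nabla u\|^2=\frac{2(k-2)\varphi(r)a_r}{r}=4(k-2)\,d_k(r^2)=2\beta_k+o(\sqrt k).\tag{16}$$

**4.2. A minimax estimator that violates Stein's inequality.** Put
$$B=80,\qquad r_B=\sqrt k\,e^{B/k},\qquad y(z)=k\log(\sqrt k/\|z\|).$$
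For large $n$, define $\delta^*(x)=x+\gamma^*(x)$ by
$$\gamma^*(\xi_i+z)=-\min(1,e^{y(z)})\,z\qquad\text{if }\|z\|\le r_B,$$
and by $\gamma^*=2\nabla\log u$ outside these balls. The function $\gamma^*$ is bounded.

**LEMMA 4.** *For all large $k$ and all $n\ge n_0(k)$, the estimator $\delta^*$ is minimax and*
$$S(\xi_i,\delta^*)\ge kP_k+\beta_k/2-o(\sqrt k)\qquad\forall i,$$
*where the remainder depends only on $k$.*

PROOF. Outside the balls, $W_{\gamma^*}=-4\Delta u/u=0$. Inside a ball, since $z/\|z\|^k$ is divergence free, $W_{\gamma^*}$ has density
$$2k-\|z\|^2\quad(\|z\|<\sqrt k),\qquad-e^{2y}\|z\|^2\quad(\sqrt k<\|z\|<r_B).\tag{17}$$
The jump of $\gamma^*$ across $\|z\|=r_B$ contributes a surface density $2r_B(a-e^{-B})$, where, by (15), uniformly on the spheres,
$$\lim_{n\to\infty}a=\frac{2(k-2)}{r_B^2}\cdot\frac{(r/r_B)^{k-2}}{1+(r/r_B)^{k-2}}.$$
As $k\to\infty$, this tends to $2e^{-2/3-B}/(1+e^{-2/3-B})$. That limit exceeds $(1+2/B)e^{-B}$, because $2e^{-2/3}>1.026$.

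Let $W_0$ be the radial signed measure with density (17) and with surface density $(4/B)r_Be^{-B}$ at radius $r_B$. For large $k$ and $n\ge n_0(k)$, (4) gives
$$S(\theta,\delta^*)\ge\sum_i(\varphi*W_0)(\theta-\xi_i).\tag{18}$$

We claim that $\varphi*W_0\ge0$. A noncentral chi-squared law is a Poisson mixture of the laws $\chi^2_{k+2l}$, $l\ge0$. It therefore suffices to integrate $W_0$ against each radial density under which $\|z\|^2\sim\chi^2_{k+2l}$. Under that density, $y$ has density proportional to $e^{-\alpha y}H_k(y)$, where
$$\alpha=2l/k,\qquad H_k(y)=\exp\{-y-\tfrac k2(e^{-2y/k}-1)\}.$$
Note that $H_k\to1$ uniformly on compact sets. Fix $Y\ge2$ with $2e^{-Y/2}\le e^{-B}/B$, and put $\Lambda=e^{(\alpha-1)B}\ge e^{-B}$. The integral of $W_0$ is at least a positive multiple of
$$J_k(\alpha)=\int_0^Ye^{-\alpha y}H_k(y)\,dy-\int_0^Be^{(\alpha-2)v}e^{2v/k}H_k(-v)\,dv+\frac{4\Lambda}{B}H_k(-B).$$

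Let $J(\alpha)$ be the same expression with $H_k$ and $e^{2v/k}$ replaced by one. If $\alpha\le1/2$, its first integral is at least one and its second is at most one. If $\alpha>1/2$, the first integral is at least $1/\alpha-\Lambda/B$, and the second is at most $1/\alpha+2\Lambda/B$. The latter bound is clear for $\alpha\le1$. For $\alpha>1$, convexity gives $e^{(\alpha-1)v}\le1+v(\Lambda-1)/B$ on $[0,B]$, so the second integral is at most $1+\Lambda/B$, while $1/\alpha\ge2-\alpha\ge1-\Lambda/B$.

In all cases $J(\alpha)\ge\Lambda/B$. Each of the three terms of $J$ is bounded by a constant multiple of $\Lambda$, uniformly in $\alpha\ge0$. Hence $\sup_\alpha|J_k-J|/\Lambda\to0$, and $J_k>0$ for all $\alpha\ge0$ once $k$ is large. This proves the claim, and (18) gives minimaxity.

For $l=0$ the density of $y$ is exactly $(\beta_k/k)H_k(y)$. The inner part of (17) thus contributes $kP_k+\beta_k$ to $(\varphi*W_0)(0)$, and the outer part contributes at least $-\beta_k(1/2+o(1))$. The surface term and the other summands of (18) are nonnegative. $\square$

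**THEOREM 2.** *For every sufficiently large $k$, there is a minimax estimator $\delta^*$ such that every estimator $\delta$ satisfying Stein's inequality has*
$$\sup_\theta\,[R(\theta,\delta)-R(\theta,\delta^*)]\ge\sqrt k/11.$$
*This applies in particular to every Bayes estimator whose marginal has a superharmonic square root.*

PROOF. Let $\delta=x+\gamma$ with $W=W_\gamma\ge0$, so that $W$ is a measure. For a compactly supported Lipschitz function $V$,
$$0\le\int V^2\,dW=\int\big(4V\gamma\cdot\nabla V-V^2\|\gamma\|^2\big)\le4\int\|\nabla V\|^2.\tag{19}$$
The first inequality also gives $\int V^2\|\gamma\|^2\le16\int\|\nabla V\|^2$. Thus the mass of $W$ and the integral of $\|\gamma\|^2$ on any unit ball are bounded by a constant depending only on $k$. In particular, (4) holds, and there is a radius $D=D(k)$ such that
$$\int_{\|x-\theta\|>D}\varphi(x-\theta)\,dW(x)\le1$$
for all $\theta$ and all such $\delta$.

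Define $V=\sqrt{\varphi(r)}\,u/2$ on $\Omega$, and
$$V(\xi_i+z)=\sqrt{\varphi(z)}\ \frac{u(\xi_i+z)}{1+\psi(z)}\qquad\text{for }\|z\|\le r.$$
This function is Lipschitz and decays like $\|x\|^{2-k}$, so (19) extends to it by truncation. For $\|z\|\ge r$, using $r^2\ge k-2$, we have
$$\frac{(1+\psi(z))^2}{4}\ge\psi(z)\ge\frac{\varphi(z)}{\varphi(r)}.$$
With (15), this shows that $V(\xi_i+z)^2\ge(1-o(1))\,c_i^2\varphi(z)$ for $\|z\|\le D$, as $n\to\infty$.

By (15), (16) and (5),
$$\lim_{n\to\infty}4\int\|\nabla V\|^2=E[\chi^2_k;\chi_k^2\le r^2]+4(k-2)d_k(r^2)=kP_k-\tfrac23\beta_k-\beta_k+2\beta_k+o(\sqrt k).$$
Take $n$ large enough, depending only on $k$. Then (4) and (19) give
$$\sum_ic_i^2S(\xi_i,\delta)\le kP_k+\beta_k/3+o(\sqrt k).$$
By Lemma 4, the risk of $\delta$ exceeds that of $\delta^*$ by at least $\beta_k/6-o(\sqrt k)$ at some $\xi_i$. Since $6\sqrt\pi<11$, the theorem follows. $\square$

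**4.3. Translates of one estimator.** The cost of combining estimators in (8) is not caused by the use of superharmonic priors. Every minimax estimator must pay it.

**THEOREM 3.** *There are absolute constants $k_0$ and $C$ with the following property. If $k\ge k_0$ and $2\log N<k$, there are minimax estimators $\delta_1,\dots,\delta_N$ such that every minimax estimator $\delta$ has*
$$\sup_\theta\Big[R(\theta,\delta)-\min_jR(\theta,\delta_j)\Big]\ge kP(k-2\log N<\chi^2_k\le k)-C\sqrt k.$$

PROOF. Choose $D>\sqrt k$ with $E[\chi^2_k;\chi_k^2>D^2]\le1$, and points $t_1,\dots,t_N$ at mutual distances greater than $2D$. We take $n$ large, depending on $k$, $D$ and these points. Let $\delta_j(x)=t_j+\delta^*(x-t_j)$ and $\theta_{ij}=\xi_i+t_j$. By Lemma 4, each $\delta_j$ is minimax and $S(\theta_{ij},\delta_j)\ge kP_k$. The balls $B_{ij}$ of radius $D$ about the $\theta_{ij}$ are disjoint.

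Define $V=u$ on $\Omega$, and $V(\xi_i+z)=2u(\xi_i+z)/(1+\psi(z))$ for $\|z\|\le r$. Since $k\ge5$, the function $V^2$ is the density of a finite measure. By (15), its marginal $f$ is at least $c_i^2/2$ on every $B_{ij}$. By (15) and (16),
$$\int\|\nabla V\|^2\le\frac{3\beta_k}{\varphi(r)}\le\frac{3\beta_k}{\varphi(\sqrt k)}.$$

Let $\delta=x+\gamma$ be minimax. The integral in (2) is nonnegative, so Schwarz's inequality gives $\int\|\gamma\|^2f\le4I(f)$. Using (3), we obtain
$$\sum_{i,j}\frac{c_i^2}{N}\int_{B_{ij}}\|\gamma\|^2\le\frac{96\,\beta_k}{N\varphi(\sqrt k)}.\tag{20}$$

Put $t=k-2\log N$. The function $s\,d_k(s)$ is largest at $s=k$, so
$$\int_{\|z\|^2>t}\|z\|^2\varphi(z)^2\,dz=\varphi(\sqrt t)\int_t^\infty s\,d_k(s)\,e^{-(s-t)/2}\,ds\le\beta_kN\varphi(\sqrt k).\tag{21}$$

Now write
$$S(\theta_{ij},\delta)=\int\big(\|z\|^2-\|z+\gamma(\theta_{ij}+z)\|^2\big)\varphi(z)\,dz.$$
Bound the expression in parentheses by $2\|z\|\,\|\gamma\|$ when $t<\|z\|^2\le D^2$, and by $\|z\|^2$ otherwise. Average with the weights $c_i^2/N$, and apply Schwarz's inequality with (20) and (21). The result is
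$$\sum_{i,j}\frac{c_i^2}{N}S(\theta_{ij},\delta)\le kP(\chi_k^2\le t)+1+2\sqrt{96}\,\beta_k.$$
Comparison with $S(\theta_{ij},\delta_j)\ge kP_k$ completes the proof. $\square$

Define the cost of combining $N$ minimax estimators by
$$A(k,N)=\sup_{\delta_1,\dots,\delta_N}\ \inf_\delta\ \sup_\theta\Big[R(\theta,\delta)-\min_jR(\theta,\delta_j)\Big],$$
where $\delta$ and all the $\delta_j$ range over the minimax estimators.

**COROLLARY 2.** *Let $k\to\infty$ and $N=N_k$. Then $A(k,N)=o(k)$ if and only if $\log N=o(\sqrt k)$. If $\log N=o(\sqrt k)$ and $\log N/\log k\to\infty$, then*
$$A(k,N)\sim\sqrt{k/\pi}\,\log N.$$

PROOF. The upper bounds follow from Theorem 1 with $q_j=1/N$. Also $A(k,N)\ge0$, as one sees by taking all the $\delta_j$ equal to one admissible minimax estimator. If $\log N=o(\sqrt k)$, then $d_k(s)/d_k(k)\to1$ uniformly on $[k-2\log N,k]$. The bound of Theorem 3 is then $(1+o(1))\beta_k\log N-C\sqrt k$. If instead $\log N\ge c\sqrt k$ along a subsequence, apply Theorem 3 with $\lfloor e^{c\sqrt k}\rfloor$ estimators. Since $A$ is nondecreasing in $N$, the central limit theorem shows that $A(k,N)/k$ stays away from zero along that subsequence. $\square$

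## 5. Concluding remarks

Theorem 1 shows what is gained in high dimension by weakening the superharmonicity of $m$ to that of $\sqrt m$, as in [7]. The weaker condition permits proper priors, and for $k\ge5$ these suffice to match every minimax estimator within $3\sqrt k\log k$. However, neither this condition nor any other route to minimaxity yields a risk function that superharmonic priors cannot match to the same accuracy.

For a single estimator, Corollary 1 and Theorem 2 place the worst-case loss from using superharmonic priors between $\sqrt k/11$ and $3\sqrt k\log k$ when $k$ is large. We have not determined whether the logarithm is needed. In our proof it comes from the polynomial size of $K/\lambda$ when Lemma 2 is applied.

The results have three further limitations. The bound is additive, so it says nothing about savings smaller than $3\sqrt k\log k$, and it is empty until $k$ is about $290$. It compares risks and does not assert that the estimators themselves are close. Finally, the mixing measure is obtained from a fixed point theorem and a limit, so an efficient way to compute it for a given family of estimators remains to be found.
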